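\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\KL}{\mathcal{D}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\MLthr}{\epsilon^*_{\mathsf{ML}}}
\newcommand{\ri}{r_{\mathsf i}}
\newcommand{\ro}{r_{\mathsf o}}

\begin{document}

\title{A Weight Comparison Principle for Linear Codes over the Erasure Channel, with Exact Error Exponents for Poisson Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two linear encoders of the same message space are compared over the $q$-ary erasure channel, under maximum likelihood decoding with uniform tie breaking. Take the set of messages to which the first encoder gives the larger weight. It is shown that the decoding error is no more likely to fall in this set with the first encoder than with the second. By the same argument, if every message is at least as heavy as under one of several reference encoders, then the block error probability is at most the sum of theirs. A weighted form of the inequality extends the first moment method to a real ``field size'' $Q\in[1,q]$. It yields the exact error exponent of Poisson ensembles, in which each candidate check is included independently, possibly together with a fixed number of uniformly random checks. The hypothesis is that the normalized log-probability of being a codeword converges uniformly to a continuous function of the weights on finitely many symbol types. No convexity is assumed. The exponent formula does not cover prescribed variable degrees or a fixed number of sparse checks.
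\end{abstract}

\section{Introduction}

This paper develops a comparison principle for maximum likelihood (ML) decoding of linear codes over the erasure channel, and uses it to compute error exponents exactly. The usual route from codeword weights to error probabilities is the union bound. In the refined form of \cite{Di}, it gives lower bounds on the error exponent of expurgated low-density parity-check (LDPC) ensembles \cite{BM} and of every ensemble whose normalized log-spectrum converges uniformly \cite{PL}. Union bounds for Raptor codes, and Bonferroni-type bounds in the other direction, are given in \cite{LLBP}. A union bound counts a failure once for each surviving codeword, so it can lose an exponential factor when many codewords survive together.

We show that whole codes can take the place of single codewords in this bound. Let $\mathsf C,\mathsf C_1,\dots,\mathsf C_J$ be linear encoders of one message space, of arbitrary lengths, and let $w,w_1,\dots,w_J$ give the output weight of each message. Then, at every erasure probability $\epsilon$,
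\begin{equation}\label{eq:intro}
w\ge\min_j w_j\quad\Longrightarrow\quad P_B(\mathsf C,\epsilon)\le\sum_{j=1}^J P_B(\mathsf C_j,\epsilon).
\end{equation}
The reason is that two encoders can be compared on the set of messages where one of them is heavier, however much lighter it is elsewhere (Theorems~\ref{thm:local} and~\ref{thm:cover}). This local comparison gives both upper and lower bounds. For Poisson ensembles the two match. Under a uniform convergence hypothesis like that of \cite{PL}, with a continuous limit, we obtain the exact error exponent for any finite number of symbol types (Theorem~\ref{thm:exponent}). For symmetric ensembles it is an explicit function of the weight spectral shape and of the fixed fraction of uniform checks. The exponent formula does not extend here to prescribed variable degrees or to fixed-length Raptor codes. For the latter, with linear random precoders, only the threshold is obtained.

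The case $J=1$ of \eqref{eq:intro} is an erasure analogue of Slepian's inequality \cite{Slepian}, and its coset version resembles Gordon's \cite{Gordon}. That case follows quickly from the interpolation method \cite{FL,Montanari}, and it is close to the replacement of rows in random matrices \cite{KKS}. Comparisons of networks through their cuts go back to \cite{LP}, and the concavity of the expected rank in Poisson intensities is proved in \cite{DRY}. Our contribution is the localization. It removes the need for an inequality valid on all messages, which in interpolation arguments usually comes from convexity. The typical rank of sparse matrices with one symbol type was found in \cite{CEGHR}, and error exponents of LDPC ensembles were predicted by the cavity method in \cite{MR}. The real parameter $Q$ plays the role of the cluster weight in the random-cluster model \cite{BGJ}.

\section{Preliminaries}

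All logarithms are natural, $\theta=1-1/q$, and $\KL(u,v)$ is the divergence between Bernoulli distributions with parameters $u$ and $v$. Erasure probabilities lie in $(0,1)$.

Let $\U$ be a finite-dimensional vector space over $\F_q$. A \emph{check} is a linear functional $a$ on $\U$, and a \emph{uniform check} is one drawn uniformly at random. A \emph{system} $\lambda$ assigns an intensity $\lambda(a)\ge0$ to each check. Each check is drawn, independently, a Poisson number of times with mean $\lambda(a)$. We write $K$ for the common kernel of the drawn checks, $N=\dim K$, and $X$ for a uniformly random element of $K$. The \emph{weight function} of the system is
\begin{equation*}
\Lambda(c)=\sum_{a:\,a(c)\ne0}\lambda(a)=-\log\Prob(c\in K).
\end{equation*}
Uniform checks of total intensity $\beta$ add $\theta\beta$ to $\Lambda(c)$ for every $c\ne0$. Systems arise in three ways.
\begin{enumerate}
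\item A fixed linear encoder $\mathsf C$ of $\U$ is used over the $q$-ary erasure channel. Each output symbol is a check of intensity $\log(1/\epsilon)$, so $\Lambda(c)=w(c)\log(1/\epsilon)$, where $w(c)$ is the output weight of the message $c$. The error made by an ML decoder with uniform tie breaking is distributed as $X$. We count every ambiguity as a block error, so $P_B(\mathsf C,\epsilon)=\Prob(K\ne0)$.
\item Each $a\in\F_q^n$ is included in a parity-check matrix independently, with probability $p_a<1$. Its intensity is $-\log(1-p_a)$.
\item A fountain code with independent and identically distributed (i.i.d.) output symbols delivers a Poisson number of them.
\end{enumerate}
Since a check is present with probability $1-e^{-\lambda(a)}$, every function $\psi$ on subspaces satisfies
\begin{equation}\label{eq:russo}
\frac{\partial}{\partial\lambda(a)}\E\,\psi(K)=\E\big[\psi(K\cap\ker a)-\psi(K)\big].
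\end{equation}

For real $Q\in[1,q]$ we put
\begin{equation*}
\kappa=\kappa(Q)=\frac{1-1/Q}{\theta}\in[0,1],\qquad
H_Q(y)=y\log(Q-1)-y\log y-(1-y)\log(1-y),
\end{equation*}
with $H_Q(0)=0$. Differentiation in $b$ shows that, for $\omega\ge0$,
\begin{equation}\label{eq:legendre}
\inf_{b\ge0}\Big[\log\big(1+(Q-1)e^{-b}\big)+\kappa\omega b\Big]=H_Q\big(\kappa\min\{\omega,\theta\}\big).
\end{equation}

\begin{lemma}\label{lem:uniform}
Let $K$ be the kernel of $g$ independent uniform checks on a space of dimension $k\ge1$, and let $X$ be uniform in $K$. Then $\Prob(X=c)$ is the same for all $c\ne0$, and
\begin{equation*}
\Prob(X=c)\ge\frac1{q^{g+1}+q^k},\qquad \Prob(X\ne0)\ge\frac{\min\{1,q^{k-g}\}}{2(q+1)}.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
The law of $K$ is invariant under invertible linear maps. We have $\Prob(X=c)=q^{-g}\,\E[\,|K|^{-1}\mid c\in K]$ and $\E[\,|K|\mid c\in K]\le q+q^{k-g}$. Jensen's inequality gives the first bound. The second follows from $q^k-1\ge q^k/2$.
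\end{IEEEproof}

In asymptotic statements the coordinates of $\F_q^n$ are divided into a fixed number $T$ of types, of sizes $n_t$ with $n_t/n\to\pi_t>0$. The \emph{profile} $\omega(c)\in[0,1]^T$ lists the fraction of nonzero entries of $c$ in each type. The next lemma is a deterministic form of the pinning argument used in \cite{CEGHR}.

\begin{lemma}\label{lem:light}
For every $\eta>0$ there is $\gamma>0$ such that, for large $n$, at least a fraction $\gamma$ of the vectors of any subspace $V\subseteq\F_q^n$ satisfy $\omega_t\le\theta+\eta$ for all $t$.
\end{lemma}
\begin{IEEEproof}
Call two coordinates parallel if their restrictions to $V$ are nonzero and proportional. Fix $\delta>0$. While some parallel class has at least $\delta n$ members, replace $V$ by the hyperplane on which that class vanishes. Each step makes at least $\delta n$ new coordinates vanish, so there are at most $1/\delta$ steps.

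For $X$ uniform in the final subspace, the indicators $\ind\{X_i\ne0\}$ have mean at most $\theta$, and are uncorrelated unless the coordinates are parallel. Hence $\omega_t(X)$ has mean at most $\theta$ and variance at most $\delta n/n_t$. If $\delta$ is small, Chebyshev's inequality gives $\omega_t(X)\le\theta+\eta$ for all $t$ with probability at least $1/2$. Take $\gamma=q^{-1/\delta}/2$.
\end{IEEEproof}

\section{Main Results}

Theorems~\ref{thm:local} and~\ref{thm:cover} are the comparison inequalities, and they hold at every length. Theorem~\ref{thm:exponent} derives the error exponent from them, and Theorem~\ref{thm:threshold} locates the threshold. A prime or a subscript on $\Lambda$, $\Prob$ or $\E$ indicates the system in use.

\begin{thm}\label{thm:local}
Let $\lambda$ and $\lambda'$ be systems on $\U$. Let $A\subseteq\U$ and $\tau\in\mathbb R$ be such that $\Lambda-\Lambda'\ge\tau$ on $A$ and $\Lambda-\Lambda'\le\tau$ outside $A$. Then, for every $Q\in[1,q]$,
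\begin{equation}\label{eq:local}
\E\big[Q^N\ind\{X\in A\}\big]\le e^{-\kappa\tau}\,\E'\big[Q^N\ind\{X\in A\}\big].
\end{equation}
In particular, $\Prob(X\in A)\le\Prob'(X\in A)$.
\end{thm}
\begin{IEEEproof}
We compute the effect of one check, and then move continuously from $\lambda$ to $\lambda'$.

\emph{1) One check.} Let $\langle\cdot\rangle_V$ and $\Cov_V$ denote mean and covariance under the uniform distribution on a subspace $V$. Put
\begin{equation*}
\psi(V)=Q^{\dim V}\langle\ind_A\rangle_V,\qquad I_a(c)=\ind\{a(c)\ne0\}.
\end{equation*}
The left side of \eqref{eq:local} is $\E\,\psi(K)$. Suppose that $a$ does not vanish on $V$. Then
\begin{align}
\frac{\psi(V)-\psi(V\cap\ker a)}{Q^{\dim V}}
&\stackrel{\mathrm a}{=}\langle\ind_A\rangle_V-\frac qQ\big\langle\ind_A(1-I_a)\big\rangle_V\notag\\
&\stackrel{\mathrm b}{=}\kappa\,\langle\ind_AI_a\rangle_V+\Big(\frac qQ-\kappa\Big)\Cov_V(\ind_A,I_a).\label{eq:onecheck}
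\end{align}
Here `a' holds because $V\cap\ker a$ has index $q$ in $V$, and `b' because $\langle I_a\rangle_V=\theta$ and $(q/Q-\kappa)\theta=q/Q-1$. If $a$ vanishes on $V$, the first and last expressions are both zero. They therefore agree for every check, and the last one is linear in $I_a$.

\emph{2) Interpolation.} Let $\E_s$ refer to the system $(1-s)\lambda+s\lambda'$, and let
\begin{equation*}
D=\Lambda-\Lambda'=\sum_a\big(\lambda(a)-\lambda'(a)\big)I_a.
\end{equation*}
By \eqref{eq:russo} and \eqref{eq:onecheck},
\begin{equation*}
\frac{\mathrm d}{\mathrm ds}\E_s\psi(K)=\E_s\Big[Q^N\Big(\kappa\,\langle\ind_AD\rangle_K+\Big(\frac qQ-\kappa\Big)\Cov_K(\ind_A,D)\Big)\Big].
\end{equation*}
Every value of $D$ on $A$ is at least every value outside $A$, so the covariance is nonnegative for every $K$. Moreover $q/Q\ge1\ge\kappa\ge0$ and $\langle\ind_AD\rangle_K\ge\tau\langle\ind_A\rangle_K$. The derivative is thus at least $\kappa\tau\,\E_s\psi(K)$. Hence $e^{-\kappa\tau s}\E_s\psi(K)$ is nondecreasing on $[0,1]$, which proves \eqref{eq:local}.
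\end{IEEEproof}

At $Q=q$ the left side of \eqref{eq:local} equals $\sum_{c\in A}e^{-\Lambda(c)}$, and the inequality holds term by term. The theorem carries this comparison of first moments down to $Q=1$, where the two sides are probabilities.

\begin{thm}\label{thm:cover}
Let $\lambda,\lambda_1,\dots,\lambda_J$ be systems on $\U$ with $\Lambda(c)\ge\min_j\Lambda_j(c)$ for every $c$. Then
\begin{equation}\label{eq:cover}
\Prob(K\ne0)\le\sum_{j=1}^J\Prob_j(K\ne0).
\end{equation}
If $J=1$, then also $\Prob(N\ge i)\le\Prob_1(N\ge i)$ for every $i\ge1$.
\end{thm}
\begin{IEEEproof}
Fix $j$, and let $D=\Lambda-\Lambda_j$ and $A=\{c\ne0:D(c)\ge0\}$. A star will denote averaging over the nonzero vectors of a subspace. Put $\psi_j(V)=\langle\ind_A\rangle_V^*$ for $V\ne0$, and $\psi_j(0)=0$.

Let $\dim V=r\ge2$ and $\sigma=(q^{r-1}-1)/(q^r-1)$. If $a$ does not vanish on $V$, then $\langle I_a\rangle^*_V=1-\sigma$ and $\psi_j(V\cap\ker a)=\sigma^{-1}\langle\ind_A(1-I_a)\rangle_V^*$. It follows that
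\begin{equation*}
\psi_j(V)-\psi_j(V\cap\ker a)=\sigma^{-1}\Cov^*_V(\ind_A,I_a),
\end{equation*}
and this also holds if $a$ vanishes on $V$. For $r=1$ the same difference equals $\langle\ind_AI_a\rangle_V^*$, and for $r=0$ it is zero. Multiplying by $\lambda(a)-\lambda_j(a)$ and summing over $a$ replaces $I_a$ by $D$. The result is nonnegative in all three cases, so interpolation gives $\E\,\psi_j(K)\le\E_j\psi_j(K)\le\Prob_j(K\ne0)$.

By hypothesis the $J$ sets $A$ cover all nonzero vectors. Thus $\ind\{K\ne0\}\le\sum_j\psi_j(K)$, and \eqref{eq:cover} follows. For the last claim take $\psi(V)=\ind\{\dim V\ge i\}$. Then $\psi(V)-\psi(V\cap\ker a)=\ind\{\dim V=i\}\langle I_a\rangle_V/\theta$, and the same interpolation applies because $D\ge0$.
\end{IEEEproof}

\begin{remark}\label{rem:ext}
Both theorems remain true if the kernel is intersected with an independent random subspace, having the same law for all systems: condition on that subspace and use it as $\U$. Also, Theorem~\ref{thm:local} at $Q=1$ and Theorem~\ref{thm:cover} remain true if every system is replaced by the same number $m$ of i.i.d. checks, with $\Lambda(c)$ now the probability that one check is nonzero on $c$. To see this, replace the checks one at a time. Each replacement changes $\E\,\psi$ by the expectation of the same nonnegative sum over $a$.
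\end{remark}

\begin{cor}\label{cor:codes}
Let $\mathsf C,\mathsf C_1,\dots,\mathsf C_J$ be linear encoders of $\F_q^k$ with output weights $w,w_1,\dots,w_J$, used at erasure probabilities $\epsilon,\epsilon_1,\dots,\epsilon_J$.
\begin{enumerate}
\item If $\epsilon^{w(c)}\le\max_j\epsilon_j^{w_j(c)}$ for all $c$, then $P_B(\mathsf C,\epsilon)\le\sum_jP_B(\mathsf C_j,\epsilon_j)$.
\item Let $\U_0$ be a subspace. If $\epsilon^{w(c)}\le\epsilon_1^{w_1(c)}$ outside $\U_0$, and the reverse inequality holds on $\U_0$, then $\Prob(X\notin\U_0)\le\Prob_1(X\notin\U_0)$.
\item Let $B_\ell$ be the number of nonzero messages with $w(c)\le\ell$. If $\ell\log(1/\epsilon)\ge(q-1)k$, then
\begin{equation*}
P_B(\mathsf C,\epsilon)\ge\frac{B_\ell\,\epsilon^\ell}{2(q+1)}.
\end{equation*}
\end{enumerate}
\end{cor}
\begin{IEEEproof}
Part 1 is Theorem~\ref{thm:cover}. Part 2 is Theorem~\ref{thm:local} with $Q=1$, $\tau=0$ and $A$ the complement of $\U_0$.

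For part 3, let $A$ be the set counted by $B_\ell$. Consider the system of uniform checks of total intensity $\ell\log(1/\epsilon)/\theta$, and let $g$ be the number of checks drawn. Its weight function is at least that of $\mathsf C$ on $A$, and at most that of $\mathsf C$ elsewhere. Theorem~\ref{thm:local} and Lemma~\ref{lem:uniform} give
\begin{equation*}
P_B(\mathsf C,\epsilon)\ge\frac{B_\ell}{q+1}\,\E\big[q^{-g}\ind\{g\ge k\}\big]=\frac{B_\ell\,\epsilon^\ell}{q+1}\,\Prob(g'\ge k),
\end{equation*}
where $g'$ is Poisson with mean $\ell\log(1/\epsilon)/(q-1)\ge k$. A Poisson variable of integer mean $k$ has median $k$ \cite{Choi}, so the last probability is at least $1/2$.
\end{IEEEproof}

\begin{remark}
The classical union bound is a limiting case of part 1. For each line of messages, take an encoder that keeps the weight of that line and makes all other messages very heavy. Part 2 concerns decoding modulo $\U_0$, and says that lighter words inside $\U_0$ can only help. Part 3 is linear in the spectrum, so it holds on average over any ensemble of dimension at most $k$. Reverse union bounds for the binary symmetric channel are obtained by other methods in \cite{BMc,Burnashev}.
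\end{remark}

\begin{remark}
Linearity is needed. The codes $\{000,011,101,110\}$ and $\{1000,0100,0010,0001\}$ have all distances equal to $2$, yet at $\epsilon=1/2$ their error probabilities with uniform tie breaking are $18/64$ and $17/64$. See \cite{LMC} for the role of higher-order distances. The linear correspondence between messages is also needed. The binary codes generated by $\{110000,001100,000011\}$ and by $\{110000,101000,111111\}$ share a weight enumerator, but have $8$ and $10$ information sets, respectively.
\end{remark}

We turn to error exponents. For each $n$, consider a system on $\F_q^n$ with weight function $\Lambda_n$, together with $\lfloor\nu n\rfloor$ further uniform checks, where $\nu\ge0$. Let $P_n$ be the probability that some nonzero vector satisfies all the checks. We assume that, for some continuous $L:[0,1]^T\to\mathbb R$,
\begin{equation}\label{eq:hyp}
\max_{c\ne0}\Big|\frac{\Lambda_n(c)}n-L(\omega(c))\Big|\to0.
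\end{equation}
The next lemma describes the possible limits $L$. For a vector $d$ of $T$ nonnegative integers we write $|d|=\sum_td_t$ and $z^d=\prod_tz_t^{d_t}$.

\begin{lemma}\label{lem:rep}
Under \eqref{eq:hyp} there are nonnegative numbers $\alpha_\infty$ and $\alpha_d$, $d\ne0$, with finite sum, such that
\begin{equation}\label{eq:rep}
L(\omega)=\theta\alpha_\infty+\theta\sum_d\alpha_d(1-z^d),\qquad z_t=1-\omega_t/\theta.
\end{equation}
Moreover, if $u\in[0,1]^T$, $\rho\ge1$ and $v_t=\min\{\rho u_t,1\}$, then $L(\theta v)\le\rho L(\theta u)$.
\end{lemma}
\begin{IEEEproof}
Let $n\alpha_{n,d}$ be the total intensity of the checks with $d_t$ nonzero coefficients in type $t$. Fix $\omega\in(0,1)^T$. Let $c$ have independent entries, those of type $t$ being zero with probability $1-\omega_t$ and uniform on $\F_q\setminus\{0\}$ otherwise. A nontrivial additive character has mean $z_t$ on such an entry. Hence a check of degree $d$ is nonzero on $c$ with probability $\theta(1-z^d)$. By \eqref{eq:hyp} and the law of large numbers,
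\begin{equation*}
\theta\sum_{d\ne0}\alpha_{n,d}(1-z^d)=\frac1n\E\,\Lambda_n(c)\to L(\omega).
\end{equation*}
Taking $z=0$ shows that $\sum_{d\neq0}\alpha_{n,d}$ has a finite limit $\alpha$. Pass to a subsequence along which each $\alpha_{n,d}$ has a limit $\alpha_d$, and put $\alpha_\infty=\alpha-\sum_d\alpha_d\ge0$. Since $\max_t|z_t|<1$, we have $\sum_d\alpha_{n,d}z^d\to\sum_d\alpha_dz^d$. This proves \eqref{eq:rep} on the open cube, and continuity extends it to the closed cube.

The function $\rho\mapsto\prod_t\max\{1-\rho u_t,0\}^{d_t}$ is convex on $[0,\infty)$, being a product of nonnegative nonincreasing convex functions. Thus $L(\theta v)$ is a nonnegative concave function of $\rho\ge0$, which gives the last claim.
\end{IEEEproof}

\begin{thm}\label{thm:exponent}
Under \eqref{eq:hyp},
\begin{equation}\label{eq:exponent}
\lim_{n\to\infty}-\frac1n\log P_n=E^*:=\min_{\omega\in[0,\theta]^T}\ \max_{Q\in[1,q]}f(\omega,Q),
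\end{equation}
where
\begin{equation*}
f(\omega,Q)=\kappa L(\omega)+\nu\log Q-\sum_t\pi_tH_Q(\kappa\omega_t).
\end{equation*}
\end{thm}
\begin{IEEEproof}
The function $f$ is continuous on its compact domain. The proof has three parts: a reduction to a standard system, an upper bound on $P_n$, and a matching lower bound. Throughout, $\eta>0$ is fixed, and a \emph{pin} is a check that reads a single coordinate.

\emph{1) Reduction.} Choose $d_0$ with $\sum_{|d|>d_0}\alpha_d\le\eta$. The \emph{sparse system} has, for each $0<|d|\le d_0$, total intensity $n\alpha_d$ on checks of the following form: a sum of $d_t$ coordinates from each type $t$, with independent uniform positions and independent uniform nonzero coefficients. By the character computation in Lemma~\ref{lem:rep}, its weight function is $nL^{\mathsf s}(\omega(c))$, where
\begin{equation*}
L^{\mathsf s}(\omega)=\theta\sum_{|d|\le d_0}\alpha_d(1-z^d),\qquad L-2\eta\le L^{\mathsf s}+\theta\alpha_\infty\le L.
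\end{equation*}
Let $g$ be $\lfloor\nu n\rfloor$ plus an independent Poisson variable of mean $\alpha_\infty n$. Let $\tilde P_n$ be the probability that some nonzero vector satisfies the sparse system and $g$ uniform checks.

Add uniform checks of total intensity $\eta n$ to the original system. A given nonzero vector satisfies them with probability $e^{-\theta\eta n}$, so the failure probability remains at least $e^{-\theta\eta n}P_n$. For large $n$, the new weight function is at least $nL(\omega(c))$ at every $c\ne0$. Theorem~\ref{thm:cover} with $J=1$ and Remark~\ref{rem:ext} now give
\begin{equation}\label{eq:reduce}
P_n\le e^{\eta n}\tilde P_n.
\end{equation}

\emph{2) Upper bound on $P_n$.} Let $K$, $N$ and $X$ refer to the sparse system alone. Given $K$ and $g$, failure has probability at most $\min\{1,q^{N-g}\}$, which is at most $Q^{N-g}$ for every $Q\in[1,q]$. Applying Lemma~\ref{lem:light} to $K$, we get
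\begin{align}
\tilde P_n&\le\frac1\gamma\sum_\omega\E\big[\min\{1,q^{N-g}\}\,\ind\{\omega(X)=\omega\}\big]\notag\\
&\le\frac1\gamma\sum_\omega\ \min_{Q\in[1,q]}\E[Q^{-g}]\;\E\big[Q^N\ind\{\omega(X)=\omega\}\big].\label{eq:classes}
\end{align}
The sums run over the at most $(n+1)^T$ profiles with all entries at most $\theta+\eta$, including the zero profile. We have $\E[Q^{-g}]\le q\,e^{-n(\nu\log Q+\kappa\theta\alpha_\infty)}$.

Fix $\omega$ and $Q$. Compare the sparse system with the system $\lambda'$ that pins each coordinate of type $t$ with intensity $b_t\ge0$. On vectors of profile $\omega$, the two weight functions differ by
\begin{equation*}
\tau=nL^{\mathsf s}(\omega)-\sum_tn_tb_t\omega_t.
\end{equation*}
Apply Theorem~\ref{thm:local} to the set on which the difference is at least $\tau$. Under $\lambda'$, the dimension $N$ is the number of unpinned coordinates. Therefore
\begin{equation*}
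\E\big[Q^N\ind\{\omega(X)=\omega\}\big]\le e^{-\kappa\tau}\prod_t\big(1+(Q-1)e^{-b_t}\big)^{n_t}.
\end{equation*}
Take the infimum over $b$ using \eqref{eq:legendre}, and put $\bar\omega_t=\min\{\omega_t,\theta\}$. The term of \eqref{eq:classes} indexed by $\omega$ is then at most
\begin{equation*}
\exp\Big(-n\Big[\max_Qf(\bar\omega,Q)-2\eta-|L(\omega)-L(\bar\omega)|-o(1)\Big]\Big),
\end{equation*}
uniformly in $\omega$. Since $L$ is uniformly continuous, using \eqref{eq:reduce} and letting $\eta\to0$ gives $\liminf-\frac1n\log P_n\ge E^*$.

\emph{3) Lower bound on $P_n$.} Fix $u\in(0,1)^T$ and put $F=L(\theta u)/\theta+\eta>0$. We first choose the parameters of a test system. For $Q\in[1,q]$ and $\rho\ge1$ let
\begin{equation*}
v_t=\min\{\rho u_t,1\},\qquad b_t=\log\Big(1+Q\,\frac{1-v_t}{v_t}\Big),\qquad\beta=F-\sum_t\pi_tu_tb_t.
\end{equation*}
The quantity $\beta$ is continuous in $(Q,\rho)$. It increases strictly in $\rho$ until it reaches the value $F>0$. For each $Q$ take the least $\rho\ge1$ with $\beta\ge0$. This $\rho$ is continuous in $Q$, and either $\rho=1$ or $\beta=0$.

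It follows that $\Delta(Q)=\nu+\beta/Q-\sum_t\pi_tv_t$ is continuous. Choose $Q=1$ if $\Delta(1)\le0$. Otherwise choose $Q=q$ if $\Delta(q)\ge0$, and a zero of $\Delta$ if not. In all cases
\begin{equation}\label{eq:kkt}
\min\{1,q^{-n\Delta}\}=Q^{-n\Delta}.
\end{equation}

The test system $\lambda'$ pins each coordinate of type $t$ with intensity $b_t$, and has uniform checks of total intensity $\beta n$. The $\lfloor\nu n\rfloor$ uniform checks are present in both systems. Note that $b_t=0$ unless $v_t=\rho u_t$, and that $\beta=\rho\beta$. At the profile $\theta v$, the limit of $\Lambda'/n$ is therefore
\begin{equation*}
\theta\Big(\sum_t\pi_tv_tb_t+\beta\Big)=\theta\rho F\ge L(\theta v)+\theta\eta,
\end{equation*}
where the inequality is Lemma~\ref{lem:rep}. For large $n$, the set $A=\{c:\Lambda'(c)>\Lambda_n(c)\}$ thus contains every vector whose profile lies in a fixed small neighborhood of $\theta v$. It does not contain $0$. Theorem~\ref{thm:local} for probabilities, with the two systems exchanged, gives
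\begin{equation}\label{eq:test}
P_n\ge\Prob(X\in A)\ge\Prob'(X\in A).
\end{equation}

In the test system, consider the event that $\lfloor v_tn_t\rfloor$ coordinates of each type $t$ are unpinned, and that the Poisson number of uniform checks is $\lfloor\beta n/Q\rfloor$. Its probability is
\begin{equation*}
\exp\Big(-n\Big[\sum_t\pi_t\KL(v_t,e^{-b_t})+\kappa\theta\beta-\frac\beta Q\log Q\Big]+o(n)\Big).
\end{equation*}
Condition on this event and on the unpinned set. By Lemma~\ref{lem:uniform} and \eqref{eq:kkt}, $X$ is nonzero with probability at least $Q^{-n\Delta}e^{-o(n)}$. It is then uniform among the nonzero vectors supported on the unpinned set, so it lies in $A$ with probability tending to one.

The choice of $b_t$ gives $v_t=Qe^{-b_t}/(1+(Q-1)e^{-b_t})$, and so $\KL(v_t,e^{-b_t})=v_t\log Q-\log(1+(Q-1)e^{-b_t})$. Collecting terms in \eqref{eq:test},
\begin{align*}
\limsup-\frac1n\log P_n
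&\le\nu\log Q+\kappa\theta\beta-\sum_t\pi_t\log\big(1+(Q-1)e^{-b_t}\big)\\
&=\nu\log Q+\kappa\theta F-\sum_t\pi_t\Big[\log\big(1+(Q-1)e^{-b_t}\big)+\kappa\theta u_tb_t\Big]\\
&\le f(\theta u,Q)+\eta,
\end{align*}
where the last step is \eqref{eq:legendre}. Bound $f(\theta u,Q)$ by its maximum over $Q$, let $\eta\to0$, and take the infimum over $u$. By continuity that infimum is $E^*$.
\end{IEEEproof}

The term $Q=q$ in \eqref{eq:exponent} is the union bound for the profile $\omega$, and the term $Q=1$ is zero. The threshold is decided by the slope at $Q=1$.

\begin{thm}\label{thm:threshold}
Assume \eqref{eq:hyp}, and let
\begin{equation*}
\Psi=\max_{u\in[0,1]^T}\Big[\sum_t\pi_tu_t(1-\log u_t)-\frac{L(\theta u)}\theta\Big].
\end{equation*}
If $\Psi<\nu$ then $E^*>0$. If $\Psi>\nu$ then $P_n\to1$.
\end{thm}
\begin{IEEEproof}
Taking $e^{-b}=u_t$ in \eqref{eq:legendre} gives $H_Q(\kappa\theta u_t)\le(Q-1)u_t(1-\log u_t)$. Hence $f(\theta u,Q)\ge(Q-1)(\nu-\Psi)-O((Q-1)^2)$ uniformly in $u$. This proves the first claim.

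If $\Psi>\nu$, choose $u\in(0,1)^T$ and $\eta>0$ so that $F=L(\theta u)/\theta+\eta$ satisfies $\sum_t\pi_tu_t(1-\log u_t)-F>\nu$. Build the test system of the previous proof with $Q=1$. Inequality \eqref{eq:test} holds, since it did not use \eqref{eq:kkt}. Now $v_t=e^{-b_t}$, and
\begin{equation*}
\sum_t\pi_tv_t-\beta=\sum_t\pi_t\big(e^{-b_t}+u_tb_t\big)-F\ge\sum_t\pi_tu_t(1-\log u_t)-F>\nu.
\end{equation*}
With probability tending to one, the unpinned fraction of each type is close to $v_t$, and the unpinned coordinates outnumber all uniform checks by a positive multiple of $n$. Then $X$ is nonzero, with profile near $\theta v$, with probability tending to one. So $\Prob'(X\in A)\to1$.
\end{IEEEproof}

\section{Results for Specific Ensembles}

\subsection{Parity-Check Ensembles}

In a \emph{symmetric Poisson ensemble}, each $a\in\F_q^n$ is included in the parity-check matrix independently, with a probability smaller than one that depends only on $n$ and on the weight of $a$. In addition there are $\lfloor\nu n\rfloor$ uniform checks. Let $\mathcal A_w$ be the average number of codewords of weight $w$.

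\begin{thm}\label{thm:shape}
\begin{enumerate}
\item Let two symmetric Poisson ensembles have the same $q$, $n$ and $\nu$, with $\mathcal A_w\le\mathcal A'_w$ for all $w$. Then the average block error probability of the first is at most that of the second, at every $\epsilon$.
\item For a sequence of such ensembles, suppose that $\frac1n\log\mathcal A_w-G(w/n)\to0$ uniformly in $1\le w\le n$, with $G$ continuous on $[0,1]$. Put $L_0(\omega)=H_q(\omega)-\nu\log q-G(\omega)$. Then
\begin{equation*}
\lim_{n\to\infty}-\frac1n\log\E[P_B(\mathsf C,\epsilon)]
=\min_{0\le\omega\le\theta}\ \max_{1\le Q\le q}\Big[\kappa\big(L_0(\omega)-\omega\log\epsilon\big)+\nu\log Q-H_Q(\kappa\omega)\Big].
\end{equation*}
\item If also $G(0)<0$, the supremum of the erasure probabilities at which $\E[P_B(\mathsf C,\epsilon)]\to0$ is
\begin{equation}\label{eq:thr}
\MLthr=\min\Big\{1,\ \min_{0<u\le1}u\exp\Big(\frac{\nu+L_0(\theta u)/\theta}{u}-1\Big)\Big\}.
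\end{equation}
\end{enumerate}
\end{thm}
\begin{IEEEproof}
The included checks and the received symbols together form a system on $\F_q^n$. For $c$ of weight $w\ge1$, symmetry gives
\begin{equation*}
\mathcal A_w\,\epsilon^w=\binom nw(q-1)^w\,q^{-\lfloor\nu n\rfloor}e^{-\Lambda_n(c)}.
\end{equation*}
Part 1 follows from Theorem~\ref{thm:cover} and Remark~\ref{rem:ext}. In part 2, condition \eqref{eq:hyp} holds with $T=1$ and $L(\omega)=L_0(\omega)-\omega\log\epsilon$, so Theorem~\ref{thm:exponent} applies.

Since $\nu$ and $L_0(0)$ are nonnegative, $G(0)<0$ means that $\nu+L_0(0)/\theta>0$. The inner minimum in \eqref{eq:thr} is therefore attained and positive. We have $\Psi<\nu$ when $\epsilon$ is below it, and $\Psi>\nu$ when $\epsilon$ is above it. Theorem~\ref{thm:threshold} gives part 3.
\end{IEEEproof}

\begin{example}
For linear random parity-check codes $L_0=0$, and with $0<\nu<1$ formula \eqref{eq:thr} returns the known threshold $\nu$. If checks of a fixed weight $d\ge2$ are also included, $\alpha n$ of them on average, then $L_0(\theta u)/\theta=\alpha(1-(1-u)^d)$.
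\end{example}

\begin{example}
Let an $m\times n$ parity-check matrix have i.i.d. entries, equal to a uniform nonzero element with probability $p$ and to zero otherwise. One row is nonzero on a word of weight $w$ with probability $\theta(1-(1-p/\theta)^w)$, which increases with $p$ on $[0,\theta]$. By Remark~\ref{rem:ext}, the average block error probability is nonincreasing in $p$ on this interval, for all $m$, $n$ and $\epsilon$.
\end{example}

\subsection{Multi-Edge Type Raptor Codes with Linear Random Precoders}

Let $h$ intermediate symbols be divided into $T$ types with limiting fractions $\pi_t$. The precoder is defined by $\lfloor(1-\ro)h\rfloor$ uniform checks, where $0<\ro<1$. Each output symbol draws a degree vector $d\ne0$ with probability $\Omega_d$. It combines $d_t$ uniformly chosen symbols of each type $t$, with independent uniform nonzero coefficients. We assume that $\Omega(z)=\sum_d\Omega_dz^d$ is a fixed polynomial in which every variable occurs. For $T=2$ this is the multi-edge type construction bounded in \cite{LLBP}, and $\Omega$ need not be convex.

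\begin{thm}
If the number of received symbols is Poisson with mean $\alpha h$, the error exponent per intermediate symbol is given by \eqref{eq:exponent}, with $\nu=1-\ro$ and $L(\omega)=\alpha\theta(1-\Omega(1-\omega/\theta))$.

For the fixed-rate ensemble with $\lfloor h/\ri\rfloor$ output symbols, let
\begin{equation*}
\alpha^*=\max_{u\in[0,1]^T\setminus\{0\}}\frac{\sum_t\pi_tu_t(1-\log u_t)-(1-\ro)}{1-\Omega(1-u)}.
\end{equation*}
The average block error probability tends to $0$ if $\epsilon<1-\ri\alpha^*$, and to $1$ if $\epsilon>1-\ri\alpha^*$.
\end{thm}
\begin{IEEEproof}
The degrees are bounded, so choosing positions with or without replacement changes the law of an output symbol by $O(1/h)$ in total variation. Hence \eqref{eq:hyp} holds, with $h$ in place of $n$ and the stated $L$, and Theorem~\ref{thm:exponent} applies. We have $\Psi<\nu$ for $\alpha>\alpha^*$, and $\Psi>\nu$ for $\alpha<\alpha^*$.

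The failure probability is nonincreasing in the number of received symbols. Divided by $h$, that number converges in probability to $\alpha$ in the Poisson model and to $(1-\epsilon)/\ri$ at fixed rate. The second claim follows from Theorem~\ref{thm:threshold}, with $\alpha$ strictly between $\alpha^*$ and $(1-\epsilon)/\ri$.
\end{IEEEproof}

\begin{example}
The binary ensemble in the example of \cite{PL} has $T=1$, $\ro=0.99$, $\ri=0.8$ and
\begin{equation*}
\Omega(z)=0.0098z+0.4590z^2+0.2110z^3+0.1134z^4+0.1113z^{10}+0.0799z^{11}+0.0156z^{40}.
\end{equation*}
Numerical evaluation gives $\alpha^*\approx1.0505$, attained near $u=0.014$, so the threshold is about $0.160$. The lower bound in \cite{PL} is $0.090771$, and the capacity limit is $0.208$.
\end{example}

\section{Conclusions}

Over the erasure channel, a comparison of weights between two linear encoders gives a comparison of error probabilities on the set of messages where it holds. This leads to a union bound over whole codes and to a reverse union bound. For Poisson ensembles with a uniformly convergent weight function and a continuous limit, it gives the exact error exponent.

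The inequalities for probabilities also hold for a fixed number of i.i.d. checks, but the exponent formula has not been extended to that case. The obstacle is that the test system may need more checks than the system it replaces. The analysis uses linearity of the code and erasures in an essential way, and no claim is made for other channels.

\begin{thebibliography}{99}

\bibitem{Di} C. Di, D. Proietti, I. E. Telatar, T. J. Richardson, and R. L. Urbanke, ``Finite-length analysis of low-density parity-check codes on the binary erasure channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, no. 6, 2002.

\bibitem{BM} D. Burshtein and G. Miller, ``Asymptotic enumeration methods for analyzing LDPC codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, no. 6, 2004.

\bibitem{PL} E. Paolini and G. Liva, ``A lower bound on the error exponent of linear block codes over the erasure channel,'' arXiv:1901.06975, 2019.

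\bibitem{LLBP} F. L\'azaro, G. Liva, G. Bauch, and E. Paolini, ``Bounds on the error probability of Raptor codes under maximum likelihood decoding,'' arXiv:1809.01515.

\bibitem{Slepian} D. Slepian, ``The one-sided barrier problem for Gaussian noise,'' \emph{Bell Syst. Tech. J.}, vol. 41, 1962.

\bibitem{Gordon} Y. Gordon, ``Some inequalities for Gaussian processes and applications,'' \emph{Israel J. Math.}, vol. 50, 1985.

\bibitem{FL} S. Franz and M. Leone, ``Replica bounds for optimization problems and diluted spin systems,'' \emph{J. Stat. Phys.}, vol. 111, 2003.

\bibitem{Montanari} A. Montanari, ``Tight bounds for LDPC and LDGM codes under MAP decoding,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, no. 9, 2005.

\bibitem{KKS} J. Kahn, J. Koml\'os, and E. Szemer\'edi, ``On the probability that a random $\pm1$-matrix is singular,'' \emph{J. Amer. Math. Soc.}, vol. 8, 1995.

\bibitem{LP} M. V. Lomonosov and V. P. Polesskii, ``An upper bound for the reliability of information networks,'' \emph{Probl. Inf. Transm.}, vol. 7, 1971.

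\bibitem{DRY} S. Dughmi, T. Roughgarden, and Q. Yan, ``From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions,'' in \emph{Proc. ACM STOC}, 2011.

\bibitem{CEGHR} A. Coja-Oghlan, A. A. Erg\"ur, P. Gao, S. Hetterich, and M. Rolvien, ``The rank of sparse random matrices,'' arXiv:1906.05757.

\bibitem{MR} T. Mora and O. Rivoire, ``Statistical mechanics of error exponents for error-correcting codes,'' \emph{Phys. Rev. E}, vol. 74, 2006.

\bibitem{BGJ} B. Bollob\'as, G. Grimmett, and S. Janson, ``The random-cluster model on the complete graph,'' \emph{Probab. Theory Related Fields}, vol. 104, 1996.

\bibitem{Choi} K. P. Choi, ``On the medians of gamma distributions and an equation of Ramanujan,'' \emph{Proc. Amer. Math. Soc.}, vol. 121, 1994.

\bibitem{BMc} A. Barg and A. McGregor, ``Distance distribution of binary codes and the error probability of decoding,'' arXiv:cs/0407011.

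\bibitem{Burnashev} M. V. Burnashev, ``Code spectrum and reliability function: Binary symmetric channel,'' arXiv:cs/0612032.

\bibitem{LMC} H.-Y. Lin, S. M. Moser, and P.-N. Chen, ``Weak flip codes and their optimality on the binary erasure channel,'' arXiv:1711.03310.

\end{thebibliography}

\end{document}
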